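# Deterministic Sequential Hierarchical Clustering: Lower and Upper Bounds on the Number of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajagopalan et al. (2021) gave randomized hierarchical clustering algorithms for streams in $\mathbb R^d$ that are invariant to the arrival order and never rearrange the tree. Under $\ell_1$ and $\ell_2$ distances they achieve, in expectation, ratio $2$ for the MW Cost and $2\sqrt6-4\approx0.9$ for the CKMM Revenue. We ask whether these guarantees can be made to hold on every input, by keeping $k$ deterministic trees of this kind and reporting the best one.

For the MW Cost in any norm, $d$ trees have unbounded ratio. For fixed $d$, a bounded ratio on $n$ points needs $(1-o(1))\,d\ln n/\ln\ln n$ trees. Explicit forests achieve ratio $O(d^2)$ with $O(d\log n/\log\log n)$ trees, and ratio $2+\epsilon$ in $\ell_1$ and $\ell_2$ with $O_{d,\epsilon}(\log n/\log\log n)$ trees. For the CKMM Revenue in $\ell_1$ and $\ell_2$, on inputs of unrestricted size, $\Theta(d)$ trees are necessary and sufficient for each fixed ratio strictly between $2/3$ and $2\sqrt6-4$.

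## 1. Introduction

Hierarchical clustering (HC) arranges a dataset in a binary tree whose subtrees are clusters. When the points arrive in a stream, one would like to insert each point without rearranging the others, and to obtain a tree that does not depend on the order of arrival. Rajagopalan et al. (2021) formalized this as the *sequential property*. They showed that two algorithms with this property have constant approximation ratios: the Random Cut Tree (RCT) of Guha et al. (2016) for $\ell_1$ distances, and their own Uniform Radial Random Hyperplane (URRH) algorithm for $\ell_2$ distances.

These guarantees are expectations, for an input fixed before the cuts are drawn. They do not cover a stream that reacts to the tree. A natural remedy is to maintain several trees and report the best. Rajagopalan et al. do this on the line, where the better of two caterpillar trees always earns $3/4$ of the optimal CKMM Revenue. We study how many trees the remedy needs in general.

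**Contributions.** A *forest* is a list of deterministic sequential algorithms, and its ratio on an input is that of its best tree. We prove the following.

(i) For the MW Cost in any norm, $k\le d$ trees have unbounded ratio. For $k>d$ and $g=\lceil k/d\rceil$, the worst-case ratio on $n$ points is $\Omega\big(g^{-1}(n/\log(8d))^{1/(g-1)}\big)$ (Theorem 3.1). In particular, no fixed forest has a bounded ratio for all $n$, even on the line.

(ii) For an absolute constant $C$ and every $k\ge Cd$, an explicit forest has ratio at most $Cd^2(1+n^{Cd/k}/k)$ (Theorem 4.1). For fixed $d$ and such $k$, the optimal ratio is therefore $n^{\Theta(d/k)}$.

(iii) In $\ell_1^d$ and $\ell_2^d$, with $d$ and $\epsilon$ fixed, $\Theta(\log n/\log\log n)$ trees are necessary and sufficient for MW Cost ratio $2+\epsilon$ (Theorem 4.2 and Corollary 4.3).

(iv) For the CKMM Revenue, ratio $2/3+\epsilon$ on all inputs needs at least $\epsilon(d-1)/3$ trees in any norm. A uniformly random tree already earns $2/3$ in expectation. In $\ell_1^d$ and $\ell_2^d$, $O_\epsilon(d)$ trees achieve $2\sqrt6-4-\epsilon$ on all inputs (Theorems 5.1 and 5.2).

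The lower bounds are topological and assume nothing about the shape of the cuts. They cover hyperplanes and every richer class of separators.

**Related work.** The objectives descend from Dasgupta (2016), Moseley & Wang (2017) and Cohen-Addad et al. (2019). The MW Cost was introduced by Rajagopalan et al. (2021). In the batch setting, the metric CKMM Revenue has an approximation scheme (Azar & Vainstein, 2023). We know of no earlier lower bound on the size of a sequential forest for either objective.

*Small families of trees.* Chan (1998) showed that $O(d)$ diagonally shifted quadtrees suffice for each pair of points to share a small cell in one of them. Chan et al. (2020) develop this into locality-sensitive orderings. Our constructions start from Chan's shifts. Topology has been used to prove lower bounds on tree covers, through covering dimension (Bikeev et al., 2025) and Tucker's lemma (Chen et al., 2025). In a tree cover, each pair may use its own tree. Here one tree must serve the whole input, and this makes the number of trees grow with $n$ in fixed dimension.

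*Adaptive inputs.* Hardt & Woodruff (2013) showed that linear sketches fail under adaptive queries. Cherapanamjeri & Nelson (2020) showed that $\tilde O(d)$ copies of the stable sketch of Indyk (2006), or $O(d)$ copies in the Euclidean case, can be chosen so that most are accurate on every vector. Theorem 5.2 uses their idea.

## 2. Preliminaries and basic notation

An input is a set $X\subset\mathbb R^d$ of $n\ge3$ distinct points, with distances given by a norm. $B(p,r)$ denotes a closed ball. In a rooted binary tree $T$ on $X$, a *cluster* is the leaf set of a subtree, and $T_{xy}$ is the smallest cluster containing $x$ and $y$. We write $xy|z$, and say that $T$ *isolates* $z$ in the triplet, if $z\notin T_{xy}$. Exactly one point of each triplet is isolated.

The MW Cost (to be minimized) and the CKMM Revenue (to be maximized) are

$$\mathrm{Cost}_D(T)=\sum_{\{x,y\}}\|x-y\|\,(n-|T_{xy}|)=\sum_{xy|z}\|x-y\|,$$

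$$\mathrm{Rev}_D(T)=\sum_{\{x,y\}}\|x-y\|\,|T_{xy}|=2\sum_{\{x,y\}}\|x-y\|+\sum_{xy|z}\big(\|x-z\|+\|y-z\|\big).$$

Sums over $xy|z$ have one term per triplet. Opt denotes the optimum over all trees on $X$. For a triplet $t$, let $c(t)$ and $\Delta(t)$ be its shortest and longest side. Then $\mathrm{LB}(X)=\sum_tc(t)$ is at most the optimal MW Cost.

**Definition 2.1.** *A* hierarchy *assigns a binary tree $T(X)$ to every finite $X\subset\mathbb R^d$, so that $T(Y)$ is the restriction of $T(X)$ whenever $Y\subseteq X$. A* forest *is a finite list of hierarchies. Its ratio on $X$ is the best approximation ratio among its trees on $X$.*

A hierarchy is the deterministic case of the sequential property: the tree depends only on the current set, and an insertion adds a leaf and changes nothing else. RCT and URRH become random hierarchies if their hyperplanes are drawn in advance, as a Poisson process in time.

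For a triplet $\{x,y,z\}$ put

$$\pi_z=\frac{\|x-z\|+\|y-z\|-\|x-y\|}{\|x-y\|+\|x-z\|+\|y-z\|},$$

and define $\pi_x,\pi_y$ likewise. These are the isolation probabilities of RCT in $\ell_1$ and of URRH in $\ell_2$.

**Fact 2.2** (Rajagopalan et al., 2021, proofs of Theorems B.9 and B.11). *Suppose each point $v$ of a triplet $t$ is isolated with probability $\pi_v$. Then the expected cost term of $t$ is at most $2c(t)$, and its expected revenue term is at least $2\sqrt6-4$ times the largest of the three possible terms.*

Full proofs of the results below are in the supplementary material.

## 3. MW Cost lower bound

Let $m_0=\lceil72\ln(8d)\rceil$.

**Theorem 3.1.** *Fix any norm on $\mathbb R^d$ and any forest of $k$ hierarchies, and let $g=\lceil k/d\rceil$.*

*(a) If $g=1$ and $n\ge5m_0$, the MW Cost ratio of the forest is unbounded over $n$-point inputs.*

*(b) If $g\ge2$, then for every $n\ge3$ there is an $n$-point input on which every tree of the forest has MW Cost at least*

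$$\frac1{800\,g}\Big(\frac n{5m_0}\Big)^{1/(g-1)}\,\mathrm{Opt}.$$

The main ingredient is a configuration that defeats $d$ trees at once.

**Lemma 3.2.** *Let $d$ hierarchies, a ball $B$ of radius $R$, a number $0<\delta<R/8$ and an integer $m\ge m_0$ be given. There are $x,z\in B$ with $\|x-z\|\ge R/2$, and $m$-element sets $Y\subset B(x,\delta)$ and $Z\subset B(z,\delta)$ avoiding any prescribed finite set, with the following property. For each of the hierarchies and each point $o\notin Y\cup Z$, the relation $oy|z'$ fails for at least $m^2/12$ pairs $(y,z')\in Y\times Z$.*

*Proof of Theorem 3.1 – sketch.* Split the forest into $g$ groups. Apply the lemma to the first group, zoom in on $x$ by a factor $\rho^2$, multiply $m$ by $\rho$, and repeat with the next group. Place the remaining points, at least half of the input, at the last $x$. The lemma holds for every $o$, so later choices cannot undo earlier failures. Every tree pays $\Omega(nm_0^2)$, while splitting off the sets from the outside in costs $O(gnm_0^2/\rho)$. □

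**Remark 3.3.** The proof consults the trees only on $g$ finite probe sets. It therefore also applies to randomized or order-dependent forests, provided that updates only add or remove a leaf and the adversary can see the trees and delete points. The adversary inserts a probe set, keeps $Y\cup Z$, and repeats. The probe sets are exponentially large in $d$.

## 4. Shifted dyadic forest approximation

Let $q$ be odd and $\sigma\in\mathbb Z_q\setminus\{0\}$. For $i\in\mathbb Z$ put $\sigma_i=2^{-i}\sigma\bmod q$ and

$$\Gamma_i(\sigma)=2^i(\mathbb Z+\sigma_i/q).$$

Then $\Gamma_{i+1}(\sigma)\subset\Gamma_i(\sigma)$, and $\Gamma_i(\sigma)$ avoids $(-2^i/q,2^i/q)$. The points of $\Gamma_i\setminus\Gamma_{i+1}$ are the thresholds of *level* $i$.

Take a list that contains every coordinate at least once, and give each entry a shift $\sigma$. An entry for coordinate $j$ contributes the cuts $\{x_j<\gamma\}\,|\,\{x_j\ge\gamma\}$, one for each of its thresholds $\gamma$. Order the cuts by decreasing level, then by position in the list, then by $\gamma$. Split a finite set by the first cut that separates it, and recurse. Every triplet is resolved by the first cut separating that triplet, so this is a hierarchy. The next two theorems use forests of these hierarchies, after a linear embedding of the space.

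**Theorem 4.1.** *There is an absolute constant $C$ such that, for every norm on $\mathbb R^d$ and every $k\ge Cd$, some forest of at most $k$ hierarchies has MW Cost ratio at most $Cd^2(1+n^{Cd/k}/k)$ on every $n$-point input, for all $n$.*

**Theorem 4.2.** *For $\ell_1^d$ or $\ell_2^d$, $\epsilon>0$ and $n\ge16$, some forest of $O_{d,\epsilon}(\log n/\log\log n)$ hierarchies has MW Cost ratio at most $2+\epsilon$ on every input of at most $n$ points.*

By Theorem 3.1, ratio $\alpha$ requires $(g-1)\ln(800\alpha g)\ge\ln(n/5m_0)$. Since $k>d(g-1)$, we obtain the following.

**Corollary 4.3.** *Fix a norm on $\mathbb R^d$ and a ratio $\alpha$, and let $n\to\infty$. A forest with MW Cost ratio at most $\alpha$ on all $n$-point inputs has at least $(1-o(1))\,d\ln n/\ln\ln n$ trees. If $\alpha\ge2Cd^2$, then $\lceil2Cd\ln n/\ln\ln n\rceil$ trees suffice. In $\ell_1^d$ and $\ell_2^d$, the order $\log n/\log\log n$ is optimal for every fixed $\alpha>2$.*

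Averaging over the forest cannot prove these upper bounds, since Theorem 3.1(a) makes the average ratio of any finite forest unbounded. We first discard a few trees, depending on the input. Say that a ball of radius $r$ *$K$-covers* a triplet $t$ if it contains two points of $t$ and $\Delta(t)\ge Kr$. For $K\ge16$, those two points are the closest pair of $t$.

**Lemma 4.4.** *There are absolute constants $C_1,C_2$ such that, for every norm, every $n$-point input $X$ and every $K\ge16$, there are at most $C_2(1+\ln n/\ln K)$ balls for which*

$$\sum_{t\text{ not }K\text{-covered by any of them}}\Delta(t)\le C_1K\cdot\mathrm{LB}(X).$$

We discard the trees that have a high-level cut through one of these balls, and average over the rest. The denominator $\ln K$ produces the factor $\log\log n$.

## 5. CKMM Revenue approximation

For the revenue, the number of trees needed is governed by the dimension alone.

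**Theorem 5.1.** *Fix any norm on $\mathbb R^d$ and any forest of $k\le d-1$ hierarchies, and let $J=\lfloor(d-1)/k\rfloor$. For every $\gamma>0$ and all large even $n$, there is an $n$-point input on which every tree has CKMM Revenue at most $(2/3+2/J+\gamma)\,\mathrm{Opt}$.*

Hence ratio $2/3+\epsilon$ requires $k\ge\epsilon(d-1)/3$, and ratio $0.89$ requires $k\ge d/9$. The hard input consists of two tight clusters that are far apart. The Borsuk–Ulam theorem places them so that they are almost evenly interleaved in the leaf order of every tree.

**Theorem 5.2.** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for $\ell_1^d$ or $\ell_2^d$ and every $d$, some forest of at most $C_\epsilon d$ hierarchies has the following property. In every triplet, each point $v$ is isolated by at least a fraction $\pi_v-\epsilon$ of the trees. Consequently, on every input the average CKMM Revenue of the trees is at least $(2\sqrt6-4-3\epsilon)\,\mathrm{Opt}$.*

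## 6. Conclusions and open problems

The MW Cost and CKMM Revenue guarantees of RCT and URRH can be made to hold on every input, up to $\epsilon$. This takes $\Theta(d)$ trees for the revenue and, in fixed dimension, $\Theta(\log n/\log\log n)$ trees for the cost.

Our constants in Theorems 4.2 and 5.2 are very large, and we make no claim about the time needed to select the best tree. We do not know whether $O_\epsilon(d\log n/\log\log n)$ trees suffice for ratio $2+\epsilon$. The constant in the exponent of $n^{\Theta(d/k)}$ is also open.

## A. Supplementary material for Section 3

**Probe sets.** Given a ball $B$ and $\delta,\eta>0$, choose a finite $V\subset B$, avoiding any prescribed finite set, such that every $u\in B$ has at least $2/\eta$ points of $V$ within distance $\delta/2$. Let $\nu_u$ be the probability measure on $V$ with weights proportional to $\max(0,\delta-\|u-v\|)$. It is continuous in $u$, is supported in $B(u,\delta)$, and has atoms of mass at most $\eta$.

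The first half of the next proof is the classical lower bound on the Urysohn width of a ball, included for completeness.

**Lemma A.1.** *Let $B$ be a ball of radius $R$ in a $d$-dimensional normed space, and let $h_1,\dots,h_d:B\to\mathbb R$ be continuous. There are a connected set $F\subseteq B$ and points $x,z\in F$ such that $\|x-z\|\ge R/2$ and $h_i(u)\le h_i(x)$ for all $u\in F$ and all $i$.*

*Proof.* Assume $B$ is the unit ball, and let $f=(h_1,\dots,h_{d-1})$. We claim that some fiber of $f$ has a connected component of diameter at least $1$. This is clear for $d=1$. Let $d\ge2$ and suppose it fails.

Then every $y\in f(B)$ has a closed neighborhood whose preimage has only components of diameter less than $1$. Otherwise, a Hausdorff limit of large components over shrinking neighborhoods would be a connected subset of $f^{-1}(y)$ of diameter at least $1$.

Since $f(B)$ is a compact subset of $\mathbb R^{d-1}$, it has a finite open cover of multiplicity at most $d$ that refines these neighborhoods. The components of the preimages of its members are open in $B$, have diameter less than $1$, and cover $B$ with multiplicity at most $d$. Take a finite subcover $(U_j)$, points $p_j\in U_j$, and a subordinate partition of unity $(\phi_j)$.

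The map $\psi=\sum_j\phi_jp_j$ satisfies $\|\psi(u)-u\|\le\theta$ for some $\theta<1$. Its image lies in finitely many simplices of dimension at most $d-1$. But for each $v$ with $\|v\|\le1-\theta$, the map $u\mapsto v+u-\psi(u)$ sends $B$ to itself. By Brouwer's theorem it has a fixed point, so $v\in\psi(B)$. Thus $\psi(B)$ has nonempty interior, a contradiction.

Let $F$ be a component as claimed. It is compact. Choose $x\in F$ maximizing $h_d$, and $z\in F$ with $\|x-z\|\ge1/2$. □

*Proof of Lemma 3.2.* Take a probe set $V$ with $\eta<1/(2m^2)$, and consider one of the $d$ trees on $V$. For $\theta\in[1/2,2/3]$, let $s(u,\theta)$ be the least cardinality of a cluster of $\nu_u$-mass greater than $\theta$. This is nondecreasing in $\theta$. Define

$$h(u)=6\int_{1/2}^{2/3}s(u,\theta)\,d\theta .$$

For each $u$ and all but finitely many $\theta$, the function $s(\cdot,\theta)$ is constant near $u$. So $h$ is continuous, by dominated convergence. Apply Lemma A.1 to the $d$ functions obtained in this way, to get $F$, $x$ and $z$.

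Fix one tree and put $H=h(x)\ge1$. The maximal clusters of cardinality at most $H$ partition $V$. For $u\in F$ we have $s(u,1/2)\le h(u)\le H$, so one of them has $\nu_u$-mass greater than $1/2$. As $D$ ranges over this partition, the sets $\{u:\nu_u(D)>1/2\}$ are open and disjoint. Since $F$ is connected, one cluster $D$ works for all $u\in F$. In particular,

$$\nu_x(D)>1/2,\qquad\nu_z(D)>1/2.$$

The cluster $D$ is not a singleton, because $\eta<1/2$. Its children $D',D''$ have cardinality less than $H\le s(x,2/3)$. Hence each of the three *parts* $D'$, $D''$ and $V\setminus D$ has $\nu_x$-mass at most $2/3$.

Draw $m$ independent points from $\nu_x$ to form $Y$, and $m$ from $\nu_z$ to form $Z$. The two supports are disjoint, and a point is repeated with probability less than $1/2$. By Hoeffding's inequality, except with probability $4de^{-m/72}\le1/2$, the following holds for all $d$ trees: each part contains at most $3m/4$ points of $Y$, and $|Z\cap D|\ge m/3$. Fix an outcome with these properties and no repetition.

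Now fix a hierarchy and a point $o$, and work in its tree on $Y\cup Z\cup\{o\}$. Call $y\in Y$ *safe* if $T_{oy}\not\supseteq Z\cap D$. If $y,y'\in Y$ lie in different parts, their smallest common cluster in the tree on $V$ contains $D$. By consistency, $T_{yy'}\supseteq Z\cap D$. The clusters $T_{oy}$ and $T_{oy'}$ are nested, and the larger contains $T_{yy'}$. So $y$ and $y'$ are not both safe.

All safe points therefore lie in one part, and at least $m/4$ points of $Y$ are not safe. For each of them, $oy|z'$ fails for all $z'\in Z\cap D$. □

*Proof of Theorem 3.1.* Let $\rho\ge5$ be an integer with $5m_0\rho^{g-1}\le n$. Put

$$m_j=m_0\rho^{j-1},\qquad R_j=\rho^{-2(j-1)}\quad(j\ge1),\qquad\delta=\frac{R_{g+1}}{4n^2},$$

so that $m_j^2R_j=m_0^2$. Divide the forest into $g$ groups of $d$ hierarchies, repeating some if needed.

Let $x_0=0$. For $j=1,\dots,g$, apply Lemma 3.2 to group $j$, the ball $B(x_{j-1},R_j)$ and $m=m_j$, avoiding all earlier points. This gives $x_j,z_j,Y_j,Z_j$. These sets have at most $2.5m_g\le n/2$ points in total. Complete the input with a set $O\subset B(x_g,\delta)$, so that $|O|\ge n/2$.

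List the sets as $Z_1,Y_1,\dots,Z_g,Y_g,O$. Every point listed after $Z_j$ lies within $\delta+\sum_{l>j}R_l\le1.5R_{j+1}$ of $x_j$. Consequently:

- distances from $Z_j$ to later points lie in $[R_j/3,\,3R_j]$;
- distances from $Y_j$ to later points are at most $2R_{j+1}$.

In a tree of group $j$, each triplet in $O\times Y_j\times Z_j$ for which $oy|z'$ fails costs at least $R_j/3$. So the tree costs at least

$$\frac n2\cdot\frac{m_j^2}{12}\cdot\frac{R_j}3=\frac{nm_0^2}{72}.$$

Compare this with a tree that splits off the sets in the listed order.

- A point of $Z_j$ and a later point have at most $2.5m_j/\rho$ points outside their cluster. Such pairs cost at most $m_jn\cdot3R_j\cdot2.5m_j/\rho=7.5nm_0^2/\rho$.
- A point of $Y_j$ and a later point have at most $1.5m_j$ points outside their cluster. Such pairs cost at most $m_jn\cdot2R_{j+1}\cdot1.5m_j=3nm_0^2/\rho^2$.
- Pairs within a single set cost at most $n^3\delta\le n/(4\rho^2)$ in total.

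Thus $\mathrm{Opt}\le9gnm_0^2/\rho$, and every tree of the forest has ratio at least $\rho/(648g)$.

If $g=1$, then $\rho$ can be arbitrarily large, which gives (a). If $g\ge2$, let $\rho^*=(n/5m_0)^{1/(g-1)}$. Statement (b) is trivial for $\rho^*<5$. Otherwise take $\rho=\lfloor\rho^*\rfloor\ge5\rho^*/6$. □

## B. Supplementary material for Section 4

### B.1. Proof of Lemma 4.4

Increasing $K$ by a factor of at most $4$, assume $K=2^{2h}$ for an integer $h\ge2$. Put $\rho=2^{h/2}$.

Choose $o\in X$ to minimize $\Lambda=\sum_{t\ni o}c(t)$, so that $n\Lambda\le3\,\mathrm{LB}(X)$. Translate $o$ to the origin. Then

$$\Lambda=\sum_{\{x,y\}}\lambda(x,y),\qquad\lambda(x,y)=\min(\|x\|,\|y\|,\|x-y\|).$$

It suffices to bound the sum in the lemma by $O(Kn\Lambda)$.

**Shells.** For $j\in\mathbb Z$ let $S_j=\{x\in X:2^{-j-1}<\|x\|\le2^{-j}\}$, $s_j=|S_j|$ and $N_j=\sum_{i\le j}s_i$. If $x\in S_i$, $y\in S_j$ and $i\le j-2$, then $\lambda(x,y)=\|y\|>2^{-j-1}$. Therefore

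$$\sum_js_jN_{j-2}2^{-j}\le2\Lambda.\tag{1}$$

Call $j$ *heavy* if $s_j>\rho N_{j-2}$, and *light* otherwise. From one heavy index to the next of the same parity, $N_j$ grows by a factor greater than $\rho$. So there are at most $2(1+\log_\rho n)$ heavy indices. With $u_j=s_j2^{-j/2}$, (1) gives

$$\sum_{j\text{ light}}u_j^2\le2\rho\Lambda.\tag{2}$$

Let $j_1$ be the least light index with $s_{j_1}>0$, if there is one. Then $N_{j_1-2}\ge1$, and (1) gives $2^{-j_1}\le2\Lambda$.

**The balls.** For each heavy $l$, let $r_l=2^{-l-2h-2}$ and $A_l=S_{l-1}\cup S_l\cup S_{l+1}$. Let $p_l\in A_l$ minimize the sum of distances to $A_l$. We take:

- $B(0,2^{-l})$, $B(0,r_l)$ and $B(p_l,r_l)$, for each heavy $l$;
- $B(0,2^{-l})$, for each multiple $l$ of $h$ in $[\,j_1,\ j_1+2\log_2n+3h+2\,]$.

These are $O(1+\ln n/\ln K)$ balls.

**Uncovered triplets.** Name the points of a triplet so that $\|x\|\ge\|y\|\ge\|z\|$, with $x\in S_i$ and $y\in S_j$. Then $i\le j$ and $\Delta\le2^{1-i}$. Each pair belongs to at most $n$ triplets.

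If $\Delta\le\|x\|/2$, all three points have norm at least $\Delta$, so $\Delta$ is the $\lambda$-value of one of the pairs. These triplets contribute at most $n\Lambda$. From now on assume $\Delta>\|x\|/2>2^{-i-2}$. Then

$$B(0,2^{-l})\text{ covers the triplet whenever }i+2h+2\le l\le j.\tag{3}$$

*Case 1: $i$ and $j$ are light.* If $i>j_1+2\log_2n$, then $\Delta\le4\Lambda/n^2$, and such triplets contribute at most $n\Lambda$. Otherwise, if $j-i\ge3h+2$, a ball of the second kind covers the triplet by (3). By Cauchy–Schwarz and (2), the remaining triplets contribute at most

$$n\sum_{\substack{i,j\text{ light}\\0\le j-i\le3h+1}}s_is_j2^{1-i}=2n\sum_{\substack{i,j\text{ light}\\0\le j-i\le3h+1}}u_iu_j2^{(j-i)/2}=O(2^{3h/2}\rho\,n\Lambda)=O(Kn\Lambda).$$

*Case 2: $i$ or $j$ is heavy, and $j-i\ge2$.* If $j-i\ge2h+2$, then by (3) the triplet is covered by $B(0,r_i)$ when $i$ is heavy, and by $B(0,2^{-j})$ when $j$ is heavy. Otherwise $\Delta\le2^{1-i}\le8K\lambda(x,y)$. This case contributes at most $8Kn\Lambda$.

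*Case 3: some $l\in\{i,j\}$ is heavy, and $j-i\le1$.* Here $x,y\in A_l$ and $Kr_l<\Delta\le16Kr_l$. If the triplet is uncovered, then $x$ or $y$ lies outside $B(p_l,r_l)$, so $\Delta\le16K(\|x-p_l\|+\|y-p_l\|)$. By the choice of $p_l$,

$$\sum_{\{x,y\}\subseteq A_l}\big(\|x-p_l\|+\|y-p_l\|\big)\le2\sum_{\{x,y\}\subseteq A_l}\|x-y\|\le32\sum_{\{x,y\}\subseteq A_l}\lambda(x,y).$$

The last step holds because norms in $A_l$ differ by a factor of at most $8$. Each pair lies in at most three sets $A_l$, so this case also contributes $O(Kn\Lambda)$. □

### B.2. Discarding and averaging

**Lemma B.1.** *Let $a\ge1$ and $K\ge16$. Suppose a forest satisfies:*

*(A) the average cost term of every triplet $t$ is at most $a\,c(t)+b\,\Delta(t)$;*

*(B) for every ball, all but a fraction $\varphi$ of the trees pay exactly $c(t)$ on all triplets $t$ that the ball $K$-covers.*

*Let $G=C_2(1+\ln n/\ln K)$. If $G\varphi<1$, the forest has MW Cost ratio at most $(a+C_1bK)/(1-G\varphi)$ on every input of at most $n$ points.*

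*Proof.* Take the balls of Lemma 4.4 and discard the exceptional trees of each. At least a fraction $1-G\varphi$ of the trees remain. Over these, a covered triplet costs $c(t)$, and any other triplet costs at most $(a\,c(t)+b\,\Delta(t))/(1-G\varphi)$ on average. Sum over triplets, and apply Lemma 4.4 and $\mathrm{LB}\le\mathrm{Opt}$. □

We use two facts about the grids. First, for distinct $\sigma$ the grids $\Gamma_i(\sigma)$ are disjoint subsets of $(2^i/q)\mathbb Z$. So for an interval $I$,

$$\#\{\sigma:\Gamma_i(\sigma)\cap I\ne\emptyset\}\le q|I|/2^i+1.\tag{4}$$

Second, a triplet of $\ell_\infty$-diameter at least $2^i$ is separated by a cut of level at least $i$. For such a triplet,

$$xy|z\text{ holds unless a cut of level at least }i\text{ separates }x\text{ from }y.\tag{5}$$

### B.3. Proof of Theorem 4.1

In an Auerbach basis, any norm satisfies $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$. So we may work in $\ell_\infty$ at the cost of a factor $d$. We may also assume that $k$ is even.

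Put $q=k+1$. For each $\sigma\in\{1,\dots,k\}$, take the hierarchy that lists each coordinate once, all with shift $\sigma$.

For a triplet, choose $i$ with $2^i\le\Delta<2^{i+1}$. By (4) and (5), at most $d(2qc/\Delta+1)$ trees fail to join its closest pair first. So (A) holds with $a=1+3d$ and $b=d/k$.

Let $K\ge4q$. For a ball of radius $r$, choose $i$ with $2^i\le Kr<2^{i+1}$. Each coordinate projection of the ball has length $2r<2^i/q$, so it meets $\Gamma_i(\sigma)$ for at most one $\sigma$. By (5), (B) holds with $\varphi=d/k$.

For $k\ge4C_2d$, take $K=\max(16,\,4q,\,n^{4C_2d/k})$. Then $G\le k/(2d)$. Lemma B.1 bounds the ratio in $\ell_\infty$ by

$$2\big(1+3d+C_1dK/k\big)=O(d)\big(1+n^{4C_2d/k}/k\big).\qquad\square$$

### B.4. Proof of Theorem 4.2

We build a finite forest that imitates RCT, with an additive error inversely proportional to its size.

**Lemma B.2.** *For every $d$ and $\epsilon\in(0,1)$ there is $N$ such that, for each odd $\kappa\ge4/\epsilon$, some forest of at most $N\kappa$ hierarchies on $\ell_1^d$ satisfies:*

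*(a) in every triplet, each point $v$ is isolated by at most a fraction $(1+\epsilon)\pi_v+1/\kappa$ of the trees;*

*(b) property (B) holds for every $K\ge16$, with $\varphi=N/K+1/\kappa$.*

*Proof.* Choose an integer $P\ge3$ with $e^{1/P}/(1-2/P)+1/P\le1+\epsilon/3$. Let $L=\log_2(2dP^2)+2$, choose an odd $m\ge\max(P^2d,\,2PdL)$, and put $q=m\kappa$.

List the $d$ coordinates $P$ times over. Entry $e=(p,j)$ is the $p$-th copy of coordinate $j$, and its shift is $\sigma^e=\tau+\kappa a_e$. The forest has one hierarchy for each choice of $\tau\in\{1,\dots,\kappa-1\}$ and $(a_e)\in\{0,\dots,m-1\}^{Pd}$. Put $N=\max(m^{Pd},8Pd^2)$. Probabilities below refer to a uniformly chosen member of the forest.

Let $\mu=\kappa/(\kappa-1)\le1+\epsilon/3$ and $\zeta=1/(m(\kappa-1))$, so that $PdL\zeta\le1/\kappa$. By (4), and since $\Gamma_i\setminus\Gamma_{i+1}=\Gamma_{i+1}+2^i$,

$$\mathbb P\big[\Gamma_i(\sigma^e)\text{ meets }I\big]\le\frac{\mu|I|}{2^i}+\zeta,\qquad\mathbb P\big[(\Gamma_i\setminus\Gamma_{i+1})(\sigma^e)\text{ meets }I\big]\le\frac{\mu|I|}{2^{i+1}}+\zeta.\tag{6}$$

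Given $\tau$, the shifts are independent, and each is uniform on a coset of $\kappa\mathbb Z_q$. Multiplication by $2^{-i}$ permutes these cosets. So the $m$ possible grids $\Gamma_i(\sigma^e)$ partition a translate of $(2^i/m)\mathbb Z$. For a half-open interval $I$, it follows that

$$\mathbb P\big[\Gamma_i(\sigma^e)\text{ misses }I\,\big|\,\tau\big]\le\max\Big(0,\,1-\frac{|I|}{2^i}+\frac1m\Big)\le\exp\Big(\frac1m-\frac{|I|}{2^i}\Big).\tag{7}$$

(a) Fix a triplet. Let $W$ be the sum of the side lengths of its bounding box, which is half its perimeter. The thresholds in coordinate $j$ that isolate $v$ form an interval $I_j$, and $\sum_j|I_j|=\pi_vW$. We bound the probability that the first separating cut isolates $v$, according to the level $i$ of that cut.

Apply the first bound in (6) at the lowest level with $2^i\ge P^2W$. It shows that all levels with $2^i\ge P^2W$ together contribute at most $\mu\pi_v/P+Pd\zeta$. Levels with $2^{i+1}\le W/d$ contribute nothing, because a cut of higher level already separates the triplet. At most $L-1$ levels remain.

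Suppose the first cut has one of these levels $i$, belongs to entry $(p,j)$, and isolates $v$. Then:

- $(\Gamma_i\setminus\Gamma_{i+1})(\sigma^{(p,j)})$ meets $I_j$;
- no cut of level at least $i$ in copies $1,\dots,p-1$ separates the triplet;
- no cut of level at least $i+1$ in copies $p+1,\dots,P$ separates the triplet.

Condition on $\tau$ and $a_{(p,j)}$, which determine the first event. By (7), the other two hold together with probability at most

$$\exp\Big(\frac{Pd}m-\frac{(P+p-2)W}{2^{i+1}}\Big)\le e^{1/P}e^{-(1-2/P)Ws_{i,p}},\qquad s_{i,p}=\frac{P+p}{2^{i+1}}.$$

The intervals $(s_{i,p}-2^{-i-1},\,s_{i,p}]$, for $i\in\mathbb Z$ and $1\le p\le P$, tile $(0,\infty)$. So by (6) the remaining levels contribute at most

$$\mu e^{1/P}\pi_vW\int_0^\infty e^{-(1-2/P)Ws}\,ds+(L-1)Pd\zeta=\frac{\mu e^{1/P}\pi_v}{1-2/P}+(L-1)Pd\zeta.$$

For the terms involving $\zeta$ we bounded the conditional probability by $1$. The total is at most $(1+\epsilon/3)^2\pi_v+1/\kappa$, which proves (a).

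(b) For a ball of radius $r$, choose $i$ with $2^i\le Kr/d<2^{i+1}$. Every covered triplet has $\ell_\infty$-diameter at least $2^i$. By (5), a tree is exceptional only if some $\Gamma_i(\sigma^e)$ meets the corresponding projection of the ball. By (6), this has probability at most $Pd(2\mu r/2^i+\zeta)\le8Pd^2/K+1/\kappa$. □

*Proof of Theorem 4.2.* Consider $\ell_1^d$ and $\epsilon<1/2$. By Lemma B.2(a) and Fact 2.2, (A) holds with $a=2(1+\epsilon)$ and $b=3/\kappa$.

Let $\ell=\ln n/\ln\ln n\ge\sqrt{\ln n}$. Let $\kappa$ be the least odd integer above $C'\ell$, and put $K=\epsilon\kappa$. If $C'$ is large enough in terms of $d$ and $\epsilon$, then $K\ge\max(16,\ell)$. Hence $G\le3C_2\ell$ and

$$G\varphi\le3C_2\ell\,(N/\epsilon+1)/\kappa\le\epsilon.$$

Lemma B.1 gives ratio $2+O(\epsilon)$ with at most $N\kappa$ trees.

The space $\ell_2^d$ embeds linearly with distortion $1+\epsilon$ in an $\ell_1$ space whose dimension depends only on $d$ and $\epsilon$ (Figiel et al., 1977). This changes the ratio by a factor of at most $1+\epsilon$. Rescaling $\epsilon$ completes the proof. □

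## C. Supplementary material for Section 5

*Proof of Theorem 5.1.* Let $m=n/2$. Take a probe set $V$ in the unit ball, as in Appendix A, with $\eta<1/(2m^2)$ and $\delta$ small.

For tree $i$, number the leaves $V$ from left to right, so that every cluster is an interval. Let $Q_i(u,\theta)$ be the least $r$ such that the first $r$ leaves have $\nu_u$-mass at least $\theta$. The $kJ\le d-1$ functions

$$u\mapsto\int_{(j-1)/J}^{j/J}Q_i(u,\theta)\,d\theta\qquad(1\le i\le k,\ 1\le j\le J)$$

are continuous, by the argument used for $h$ in Lemma 3.2. By the Borsuk–Ulam theorem, they all agree at some pair of unit vectors $x$ and $-x$.

In each tree, the masses of the first $r$ leaves under $\nu_x$ and $\nu_{-x}$ differ by at most $2/J$. Otherwise, one of the intervals of integration would lie between the two masses. On that interval one quantile function would be at most $r$ and the other greater than $r$, so the integrals would differ. It follows that

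$$|\nu_x(D)-\nu_{-x}(D)|\le4/J\quad\text{for every cluster }D\text{ of every tree.}\tag{8}$$

Let $y,y',y''\sim\nu_x$ and $z\sim\nu_{-x}$ be independent, and set $T_{yy}=\{y\}$. At most one of $y,y',y''$ lies outside the cluster of the other two, so $\mathbb P[y''\notin T_{yy'}]\le1/3$. By (8), $\mathbb P[z\notin T_{yy'}]\le1/3+4/J$. The same holds with $x$ and $-x$ exchanged.

Draw $m$ independent points from each measure. There are $M=m^2(m-1)$ *mixed* triplets, with two points from one sample and one from the other. Let $f_i$ be the fraction of them in which tree $i$ isolates the lone point. Changing one sample point changes $f_i$ by at most $2/m$. By the bounded differences inequality,

$$\mathbb P\big[f_i>1/3+4/J+\gamma\big]\le e^{-\gamma^2m/4}.$$

For large $m$ there is thus an outcome with $n$ distinct points and $f_i\le1/3+4/J+\gamma$ for every $i$.

Up to $O(\delta)$, a mixed triplet earns $4$ if its lone point is isolated and $2$ otherwise, and every other triplet earns $0$. So tree $i$ has revenue at most $4m^2+2M(1+f_i)+O(\delta n^3)$. Separating the two samples at the root earns at least $4m^3(1-\delta)$. The ratio is therefore at most

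$$\frac{1+f_i}2+\frac1m+O(\delta)\le\frac23+\frac2J+\gamma$$

when $m$ is large and $\delta$ is small. □

*Proof of Theorem 5.2.* Assume $\epsilon<1/10$. Let $A$ be a $d'\times d$ matrix with independent standard Cauchy entries for $\ell_1$, or standard Gaussian entries for $\ell_2$. For $u\ne0$, stability shows that $\|Au\|_1/\|u\|$ is distributed as the sum of the absolute values of $d'$ independent entries.

The weak law of large numbers applies to this sum, with normalization $\beta=\frac2\pi d'\ln d'$ in the Cauchy case and $\beta=\sqrt{2/\pi}\,d'$ in the Gaussian case. So we can fix $d'$, depending only on $\epsilon$, such that for each $u\ne0$,

$$(1-\epsilon)\beta\|u\|\le\|Au\|_1\le(1+\epsilon)\beta\|u\|\tag{9}$$

fails with probability at most $\epsilon$.

Consider the sets $\{A:\|Au\|_1<s\}$ and $\{A:\|Au\|_1>s\}$, for $(u,s)\in\mathbb R^{d+1}$. On $M$ given matrices, membership is determined by the signs of the $M2^{d'}$ linear forms $(u,s)\mapsto\langle\omega,Au\rangle-s$, with $\omega\in\{\pm1\}^{d'}$. For $M\ge d+1$, these forms have at most $(2eM2^{d'}/(d+1))^{d+1}$ sign patterns. The family therefore has VC dimension $O(dd')$.

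A family of VC dimension $v$ has a sample of size $O(v\epsilon^{-2}\log(1/\epsilon))$ on which every frequency is within $\epsilon$ of the corresponding probability (Vapnik & Chervonenkis, 1971). Hence there are $O_\epsilon(d)$ matrices such that, for every $u\ne0$, (9) fails for at most a fraction $3\epsilon$ of them.

Take the forest of Lemma B.2 on $\ell_1^{d'}$, with $\kappa$ the least odd integer that is at least $4/\epsilon$. Its size depends only on $\epsilon$. The three isolation frequencies of a triplet sum to $1$, so each is at least $\pi_v-2\epsilon$. Pull each of its hierarchies back through each matrix, and use any fixed hierarchy on points with the same image. This gives $O_\epsilon(d)$ hierarchies on $\mathbb R^d$.

For a given triplet, all but a fraction $9\epsilon$ of the matrices satisfy (9) on all three sides. Each of those changes $\pi_v$ by $O(\epsilon)$. So $v$ is isolated by at least a fraction $\pi_v-O(\epsilon)$ of the trees. Rescaling $\epsilon$ proves the first statement.

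By Fact 2.2, the average revenue term of each triplet is then at least $2\sqrt6-4-3\epsilon$ times its largest possible value. The remaining term $2\sum\|x-y\|$ is the same for all trees. Summing over triplets proves the second statement. □
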